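\documentclass[twoside]{article}
\usepackage{natbib,amsmath,amsthm,amssymb,times}
\usepackage[textwidth=6in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\pr}{\textnormal{pr}}
\newcommand{\var}{\textnormal{var}}
\newcommand{\mc}[1]{\mathcal{#1}}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\begin{document}
\allowdisplaybreaks

\title{Log-linear credible limits are confidence limits\\ up to one observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conjugate priors give inexpensive credible intervals for the parameters of log-linear models, but the frequentist justification of these intervals is asymptotic. General approximation theorems require the sample size to exceed the square of the number of cells, which is rare in multiway tables. Here we prove an exact result. Under the uniform prior on the cell probabilities, every posterior quantile of every log-linear contrast becomes a valid confidence limit when a single observation is deleted from the table. Deleting a different observation brings the coverage to at most the nominal level. This holds for all table dimensions, sample sizes and cell probabilities, under multinomial, product-multinomial and Poisson sampling, and for no other Diaconis--Ylvisaker prior. It follows that intervals from the optimal Gaussian approximation to this posterior are calibrated, uniformly over contrasts, as soon as empty cells become unlikely. For a balanced table with $d$ cells this takes order $d\log d$ observations, whereas other symmetric conjugate priors can need order $d^2$. We also obtain valid and asymptotically efficient intervals in arbitrary unsaturated models, and a closed form improvement of Fisher's exact test.
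\end{abstract}

\noindent\textbf{Keywords:} Clopper--Pearson interval; conjugate prior; contingency table; credible interval; exact inference; probability matching.

\section{Introduction}\label{sec:intro}

The quantities reported in a contingency table analysis, such as log odds ratios and higher-order interactions, are usually contrasts of the logarithms of the cell probabilities. Bayesian inference on these contrasts is simple under the conjugate prior of \citet{dy}, and normal approximations to their posterior go back to \citet{lindley} and \citet{bloch}. \citet{jb} identified the Gaussian distribution closest to the joint posterior in Kullback--Leibler divergence. For $N$ observations spread evenly over $d+1$ cells, their bound on the divergence is of order $d^2/N$. Their simulations, in which the cell probabilities were drawn from the prior, showed nearly nominal coverage with $N$ far below $d^2$. They did not study coverage at a fixed parameter value, so it remained unclear when such an interval can be read as a confidence interval.

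Asymptotic theory gives a partial answer. Bernstein--von Mises theorems in growing dimension \citep{ghosal,bg,katsevich} justify all credible sets at once, but for the log-linear parameters of a balanced table they need at least $N\gg d^2$. Probability matching priors \citep{welch,tibshirani} reduce the coverage error for a scalar parameter. They are derived from expansions in fixed dimension, and generally change with the parameter of interest. Exact frequentist methods avoid approximation, at the price of either conditioning on the sufficient statistics for the nuisance parameters \citep{agresti} or maximizing over those parameters \citep{buehler,bergerboos}. In a large table the conditional distribution can be very discrete, and the maximization is over $d-1$ dimensions.

Exact connections between posterior and sampling probabilities are known for the smallest tables. With two cells, the limits of \citet{cp} are quantiles of the posterior under a uniform prior, computed after removing one success or one failure. With four cells, \citet{altham} showed that Fisher's one-sided $p$-value is a posterior probability, namely that under the uniform prior after removing one observation from each diagonal cell. The melded interval of \citet{fpb} for an odds ratio uses the same two deletions; see also \citet{fh}. The direct extension to a general contrast would remove an observation from every cell whose coefficient has a given sign. For the highest interaction in a balanced binary table, this moves the limit by order $d/N^{1/2}$ standard deviations, so it is again useful only when $N\gg d^2$.

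In this article, we show that one deletion is enough, whatever the size of the table. Under the uniform prior, the largest of the leave-one-out posterior $\tau$-quantiles of a contrast exceeds its true value with probability at least $\tau$, and the smallest does so with probability at most $\tau$. There are no conditions on the sample size or the cell probabilities, and no remainder term. To our knowledge this was previously known only for contrasts of two cells. We deduce bounds on the coverage error of the Gaussian intervals of \citet{jb} in which the dimension enters only through the chance of a nearly empty cell. We also show that both conclusions depend on using the uniform prior.

The proof borrows a device from the solution by \citet{vt} of the conjecture of \citet{gaffke} on tests for the mean of nonnegative variables; see \citet{ming} for the resulting confidence intervals. The device is to interpolate between two exponential shifts of a distribution so as to preserve a tail probability, and to use log-concavity to show that the interpolation weight is monotone. In that work, independent variables are introduced one at a time. Multinomial counts are dependent, and we use a different induction, on the size of a population from which the table is subsampled.

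\section{Background}\label{sec:background}

We begin with the sampling models and parameters considered. We then recall the conjugate posterior and its Gaussian approximation, and describe how the posterior changes when an observation is deleted.

\subsection{Sampling models and contrasts}

Label the cells $0,\ldots,d$ and partition them into strata $J_1,\ldots,J_s$. A \emph{table} is a vector $y=(y_0,\ldots,y_d)$ of nonnegative integers. The observed table $Y$ has independent strata, with
\[
(Y_j)_{j\in J_g}\sim\textnormal{Multinomial}\{N_g,(\pi_j)_{j\in J_g}\}\qquad(g=1,\ldots,s),
\]
where the $\pi_j$ are positive and sum to one in each stratum. The case $s=1$ is multinomial sampling, and we then write $N$ for $N_1$. The true value of $\pi$ is $\pi^0$.

A \emph{contrast} is a parameter
\[
\eta=\sum_j c_j\log\pi_j,\qquad c\ne0,\qquad \sum_{j\in J_g}c_j=0\quad(g=1,\ldots,s),
\]
and its true value is $\eta^0$. When $s=1$, the contrasts are exactly the nonzero linear functions of the log-linear parameter $\theta=\{\log(\pi_j/\pi_0)\}_{j=1}^d$. They include every coordinate of every parametrization $\theta=X\theta^*$ with $X$ non-singular. When each stratum has two cells, they are the nonzero linear combinations of the logits. Unless otherwise stated, sums, maxima and minima over $j$ run over the cells with $c_j\neq0$.

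\subsection{Conjugate priors and the optimal Gaussian approximation}

The Diaconis--Ylvisaker prior is the distribution induced on the log-linear parameters by independent Dirichlet distributions on the strata, with parameters $a_j>0$. A Dirichlet vector is a normalized vector of independent gamma variables, and the normalizing sums cancel in a contrast. The posterior of $\eta$ given $y$ is therefore the law of
\begin{equation}\label{eq:S}
S_y=\sum_j c_j\log G_j,\qquad G_j\sim\textnormal{Gamma}(y_j+a_j,1)\ \text{independently}.
\end{equation}
Its mean and variance are
\begin{equation}\label{eq:musigma}
\mu(y)=\sum_jc_j\psi(y_j+a_j),\qquad \sigma^2(y)=\sum_jc_j^2\psi'(y_j+a_j),
\end{equation}
where $\psi$ is the digamma function. The optimal Gaussian approximation of \citet{jb} matches the posterior mean and covariance, so it assigns to $\eta$ the distribution $\mc N\{\mu(y),\sigma^2(y)\}$.

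Except in Theorem \ref{thm:prior}, we use the uniform prior, $a_j=1$ for all $j$.

\subsection{Deleting an observation}

Let $e_j$ be the $j$th coordinate vector, so that $y-e_j$ is the table with one observation deleted from cell $j$. The proof of the following result, like all others, is in the Appendix.

\begin{proposition}\label{prop:delete}
The variable $S_y$ has a positive, continuous, log-concave density on $\mathbb R$. If $y_j\ge1$, then $S_{y-e_j}$ has the same distribution as $S_y-c_j\xi/y_j$, where $\xi$ is a standard exponential variable independent of $S_y$.
\end{proposition}

When $y_j=0$ we accordingly set $S_{y-e_j}=-\infty$ if $c_j>0$, and $S_{y-e_j}=+\infty$ if $c_j<0$. For $0<\tau<1$ let $q_\tau(y)$ be the $\tau$-quantile of $S_y$, and define the \emph{leave-one-out limits}
\[
q_\tau^-(y)=\min_j q_\tau(y-e_j),\qquad q_\tau^+(y)=\max_j q_\tau(y-e_j).
\]
They satisfy $q^-_\tau<q_\tau<q^+_\tau$. By Proposition \ref{prop:delete}, the maximum is attained at the cell with the smallest value of $c_j/y_j$, and the minimum at the cell with the largest. Each limit is thus a single quantile of a univariate distribution, whose characteristic function is a product of gamma functions.

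\section{Main results}\label{sec:results}

Our main result is that the leave-one-out limits bracket the nominal level at every parameter value.

\begin{theorem}\label{thm:main}
For every set of strata and sample sizes, every $\pi^0$, every contrast $\eta$ and every $\tau\in(0,1)$,
\begin{equation}\label{eq:main}
\pr\{\eta^0\le q^-_\tau(Y)\}\ \le\ \tau\ \le\ \pr\{\eta^0<q^+_\tau(Y)\}.
\end{equation}
In particular, the interval
\begin{equation}\label{eq:interval}
\big[\,q^-_{\alpha/2}(Y),\ q^+_{1-\alpha/2}(Y)\,\big]
\end{equation}
misses $\eta^0$ on each side with probability at most $\alpha/2$.
\end{theorem}

Conditioning on the total shows that \eqref{eq:main} also holds for contrasts of the log means of independent Poisson counts. For two cells, \eqref{eq:interval} is the Clopper--Pearson interval on the logit scale.

The first inequality in \eqref{eq:main} limits how conservative the upper limit can be. The tables that define $q^+_\tau$ and $q^-_\tau$ differ by moving one observation, and that move reduces the coverage to at most $\tau$ at \emph{every} $\pi^0$. The upper limit is infinite when a cell with $c_j<0$ is empty. Some such behaviour is unavoidable. Indeed, $\eta\to\infty$ as $\pi_j\to0$ with the ratios of the other probabilities in each stratum fixed, and the sample space is finite, so any valid upper limit is infinite with probability at least $\tau$ under the limiting distribution.

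The proof treats the observed table as a subsample from a larger one. Let $K(y)$ be the posterior probability that $\eta>\eta^0$, and let $\phi$ be the indicator that the upper limit $q^+_{1-\alpha}$ fails. The function $u=\min(K,\alpha)$ has range in $[0,\alpha]$, and its slope with respect to $K$ across any deletion from $y$ is at least $\phi(y)$. We show that a function with these two properties still exists when the table is enlarged by one observation and $\phi$ is replaced by its average over a random deletion. After many such steps, $\phi$ is nearly equal to the probability of failure throughout a region in which $K$ rises from nearly zero to nearly one. That probability can therefore be no larger than $\alpha$.

Since the same prior serves for all contrasts, the theorem extends to convex hypotheses.

\begin{corollary}\label{cor:convex}
Under multinomial sampling, let $B\subset\mathbb R^d$ be a convex Borel set that does not contain the true log-linear parameter. The probability that $Y$ has no empty cell and that $B$ has posterior probability at least $1-\alpha$ given each of $Y-e_0,\ldots,Y-e_d$ is at most $\alpha$.
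\end{corollary}

For example, $B$ may assert that all local log odds ratios are positive, or that the interactions omitted from a hierarchical model have norm below some tolerance. Posterior distributions can in general give high probability to false hypotheses with high frequency \citep{balch}. Corollary \ref{cor:convex} rules this out for convex ones, up to one observation; \citet{martin} studies the role of convexity in other models.

Theorem \ref{thm:main} also applies to unsaturated models, decomposable or not. A linear parameter of such a model agrees on the model with many contrasts, and a small part of the sample suffices to choose a good one. Write $\Phi$ for the standard normal distribution function, and $V(\pi)=\textnormal{diag}(\pi_1,\ldots,\pi_d)-(\pi_i\pi_j)_{i,j=1}^d$.

\begin{corollary}\label{cor:sub}
Under multinomial sampling, suppose $\theta=X\theta^*$, where $X$ is a $d\times r$ matrix of rank $r$, and let $b\in\mathbb R^r$ be nonzero. Let $\hat V$ be $V$ evaluated at the posterior mean of $\pi$ given the first $\lfloor N^{1/2}\rfloor$ observations, under the uniform prior on all cells. Put
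\[
(c_1,\ldots,c_d)^{\T}=\hat VX(X^{\T}\hat VX)^{-1}b,\qquad c_0=-(c_1+\cdots+c_d),
\]
and compute \eqref{eq:interval} from the remaining observations. This interval covers $b^{\T}\theta^*$ with probability at least $1-\alpha$ for every $N$ and $\theta^*$. As $N\to\infty$ with $X$ and $\theta^*$ fixed, $N^{1/2}$ times its length converges in probability to
\[
2\,\Phi^{-1}(1-\alpha/2)\big[b^{\T}\{X^{\T}V(\pi^0)X\}^{-1}b\big]^{1/2}.
\]
\end{corollary}

The matrix $X^{\T}V(\pi^0)X$ is the Fisher information, so this is the limiting length of the Wald interval based on maximum likelihood.

We next turn to the optimal Gaussian approximation. Let $\lambda_j=E(Y_j)$ and $\lambda_*=\min_j\lambda_j$, and define
\[
\Delta(y)=\max_j\frac{|c_j|}{y_j\,\sigma(y)},\qquad \sigma_0^2=\sum_j\frac{c_j^2}{\lambda_j},\qquad \delta=\max_j\frac{|c_j|}{\lambda_j\sigma_0}.
\]
Here $\Delta(y)\in(0,\infty]$ is the largest change in the posterior mean caused by one deletion, in units of the posterior standard deviation. Its population counterpart $\delta$ is at most $\lambda_*^{-1/2}$.

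\begin{theorem}\label{thm:gauss}
\textnormal{(i)} With the convention $\Phi^{-1}(v)=\infty$ for $v\ge1$, the interval
\[
\mu(Y)\pm\sigma(Y)\,\Phi^{-1}\{1-\alpha/2+2.4\,\Delta(Y)\}
\]
covers $\eta^0$ with probability at least $1-\alpha$.

\textnormal{(ii)} For every $\tau\in(0,1)$,
\begin{equation}\label{eq:cover}
\big|\pr\{\eta^0\le\mu(Y)+\sigma(Y)\Phi^{-1}(\tau)\}-\tau\big|
\le\min\bigg\{\frac{50}{\lambda_*^{1/2}}+\sum_je^{-\lambda_j},\ \ 10\,\delta+2\sum_je^{-\lambda_j/8}\bigg\}.
\end{equation}
The same bound holds with the exact quantile $q_\tau(Y)$ in place of the Gaussian one.
\end{theorem}

The first bound in \eqref{eq:cover} tends to zero, uniformly over contrasts, whenever $\sum_{j=0}^de^{-\lambda_j}\to0$. For equiprobable cells the condition is $N/(d+1)-\log(d+1)\to\infty$. This is the coupon collector's threshold, so it is also the sample size at which the maximum likelihood estimate exists with probability tending to one. Thus Gaussian intervals are calibrated long before the bound $d^2/N$ on the joint approximation becomes small. The second bound is sharper for contrasts spread over many cells, as we illustrate in \S\ref{sec:examples}.

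Our last result shows that the choice of prior matters in both theorems.

\begin{theorem}\label{thm:prior}
Consider multinomial sampling, and define the posterior quantiles using the prior parameters $a_0,\ldots,a_d$, with the same convention for empty cells.

\textnormal{(i)} If for some $N\ge1$ the inequalities \eqref{eq:main} hold for all $\pi^0$, all $\tau$ and all contrasts, then $a_0=\cdots=a_d=1$.

\textnormal{(ii)} Let the table have $k=2^p$ cells, and let $\eta$ be the $p$-way interaction, so that half the $c_j$ equal $1$ and half equal $-1$. Let $\pi_j^0=2/(3k)$ if $c_j=1$ and $\pi^0_j=4/(3k)$ otherwise. Suppose all $a_j$ equal a fixed $a\ne1$, and that $N/(k\log k)\to\infty$ and $N/k^2\to0$. Then the coverage of the equal-tailed credible interval of any fixed level, exact or Gaussian, tends to zero. This remains true if the interval is enlarged to contain all those obtained by deleting a bounded number of observations.
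\end{theorem}

Part (ii) includes the Jeffreys prior, $a=1/2$. The reason is that $\psi(y+1)$ is close to $\log(y+1/2)$, the nearly unbiased estimate of a log mean used by \citet{haldane}. Any other value of $a$ leaves a bias of order $1/\lambda_j$ in each cell, and these biases accumulate.

\section{Examples}\label{sec:examples}

Consider first a $2\times2$ table $y=(y_{11},y_{12},y_{21},y_{22})$, with log odds ratio $\eta$, and the hypothesis $\eta\le0$. Let $p_F(y)$ be Fisher's one-sided $p$-value. The identity of \citet{altham} states that $p_F(y)$ is the probability that $G_{11}G_{22}\le G_{12}G_{21}$, for independent gamma variables $G_{11},G_{12},G_{21},G_{22}$ with shapes $y_{11}$, $y_{12}+1$, $y_{21}+1$ and $y_{22}$. The posterior probability of the hypothesis under the uniform prior is therefore $p_L(y)=p_F(y+e_{11}+e_{22})$. This is Liebermeister's statistic \citep{seneta}, which is not a valid $p$-value. By the first inequality in \eqref{eq:main},
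\begin{equation}\label{eq:fisher}
p^*(y)=\max\{p_F(y+e_{11}),\ p_F(y+e_{22})\}
\end{equation}
is valid: $\pr\{p^*(Y)\le\alpha\}\le\alpha$ whenever $\eta^0\le0$, under multinomial, two-binomial or Poisson sampling. By Proposition \ref{prop:delete}, $p^*(y)<p_F(y)$ whenever both diagonal counts are positive, and otherwise both equal one. Like the test of \citet{boschloo}, this is an unconditional improvement on Fisher's test, but it needs no maximization over a nuisance parameter. Table \ref{tab:two} gives exact values in a small case. Its first two rows show that the deletion in Theorem \ref{thm:main} cannot be omitted.

\begin{table}[h]
\centering
\caption{One-sided $p$-values for two binomial samples of size three. The last column is the probability of the outcomes in that row and those above it when both success probabilities are $1/2$.}\label{tab:two}
\begin{tabular}{lcccc}
\hline
Successes & $p_F$ & $p^*$ & $p_L$ & Cumulative probability\\
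\hline
$(3,0)$ & $1/20$ & $1/35$ & $1/70$ & $1/64$\\
$(3,1)$ or $(2,0)$ & $4/20$ & $5/35$ & $5/70$ & $7/64$\\
$(2,1)$ & $10/20$ & $13/35$ & $17/70$ & $16/64$\\
$(3,2)$ or $(1,0)$ & $10/20$ & $15/35$ & $15/70$ & $22/64$\\
\hline
\end{tabular}
\end{table}

Now consider a $2^p$ table in the corner parametrization used by \citet{jb}. Each parameter is a contrast with coefficients $\pm1$ on a subcube of the table. The upper limit in \eqref{eq:interval} is obtained by deleting an observation from the smallest cell with coefficient $-1$, and the lower limit by deleting one from the smallest cell with coefficient $1$. Using level $\alpha/d$ for each parameter, and retaining those whose intervals exclude zero, selects a null interaction with probability at most $\alpha$ at every sample size.

For the $p$-way interaction, with all $\pi_j^0$ of order $1/d$, the standard deviation $\sigma_0$ is of order $d/N^{1/2}$ and $\delta$ is of order $N^{-1/2}$. Once $N/d$ exceeds a sufficiently large multiple of $\log N$, \eqref{eq:cover} shows that the uncorrected Gaussian interval has coverage error $O(N^{-1/2})$. This is the rate for a single binomial proportion, although there are $d-1$ nuisance parameters.

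\section{Discussion}\label{sec:dis}

For log-linear contrasts, Bayesian inference under the uniform prior and exact frequentist inference differ by at most the effect of one observation. The number of nuisance parameters plays no role in this statement. It gives a reason to prefer the uniform prior to other conjugate priors when intervals are to be reported. It also supplies a diagnostic, $\Delta(y)$, that can be computed along with the optimal Gaussian approximation.

The posterior used throughout is that of the saturated model. Corollary \ref{cor:sub} transfers the guarantee to smaller models, but its intervals are bounded only when the cells involved in the contrast are occupied. A hierarchical model can be estimable from a table in which most cells are empty, and we do not know whether its own posterior obeys a similar inequality under some prior. The proof would need a replacement for Proposition \ref{prop:delete}, since deleting an observation would no longer add an independent exponential variable. The guarantees also concern a contrast chosen independently of the data used for its interval, and do not cover joint credible ellipsoids.

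\appendix

\section{Proof of Proposition \ref{prop:delete}}

The logarithm of a $\textnormal{Gamma}(b,1)$ variable has density $\exp(bv-e^v)/\Gamma(b)$, which is positive, bounded, continuous and log-concave. These properties are preserved by nonzero scaling and by convolution \citep{ibragimov}. If $G\sim\textnormal{Gamma}(b+1,1)$ and $B\sim\textnormal{Beta}(b,1)$ are independent, then $GB\sim\textnormal{Gamma}(b,1)$, and $-b\log B$ is standard exponential. Apply this with $b=y_j$ to the $j$th term of \eqref{eq:S}. \qed

\section{Proof of main results}

\subsection{Preliminaries}

We first prove two inequalities about exponential shifts. Fix $t\in\mathbb R$ and $\beta_1,\beta_2,\beta_3>0$, and put
\[
x_1=-1/\beta_1,\qquad x_2=1/\beta_2,\qquad x_3=1/\beta_3.
\]
Let $S$ have a positive, continuous, log-concave density $h$, and let $\xi_1,\xi_2,\xi_3$ be standard exponential, all four variables being independent. For $A\subseteq\{1,2,3\}$, let $h_A$ be the density of $S+\sum_{i\in A}x_i\xi_i$, and let $K_A$ be the probability that this variable exceeds $t$. Each $h_A$ is positive, continuous and log-concave. We write $K_{12}$ for $K_{\{1,2\}}$, and so on, and a density written without an argument is evaluated at $t$.

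For $i\notin A$ we have
\begin{equation}\label{eq:shift}
K_{A\cup\{i\}}-K_A=x_i\,h_{A\cup\{i\}}.
\end{equation}
Indeed, if $x_i>0$ both sides equal $\int_{-\infty}^th_A(v)e^{-(t-v)/x_i}\,dv$, and the case $x_i<0$ follows by reflection. Hence there are unique $\rho,\rho',\rho''\in(0,1)$ with
\[
K_\emptyset=(1-\rho)K_1+\rho K_2,\qquad K_3=(1-\rho')K_{13}+\rho'K_{23},\qquad K_2=(1-\rho'')K_{12}+\rho''K_{23}.
\]

\begin{lemma}\label{lem:local}
Suppose real numbers $\phi_1,\phi_2,u_1,u_2,u_{12},u_{23}$ satisfy
\begin{equation}\label{eq:hyp}
\begin{gathered}
u_{12}-u_1\ge\phi_1(K_{12}-K_1),\qquad u_2-u_{12}\ge\phi_2(K_2-K_{12}),\\
u_{23}-u_2\ge\phi_2(K_{23}-K_2).
\end{gathered}
\end{equation}
Put $U=(\beta_1+\beta_2)\{(1-\rho)u_1+\rho u_2\}$. Then
\begin{equation}\label{eq:same}
(\beta_1+\beta_3)\{(1-\rho'')u_{12}+\rho''u_{23}\}+(\beta_2-\beta_3)u_2-U\ \ge\ (\beta_1\phi_1+\beta_2\phi_2)(K_2-K_\emptyset).
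\end{equation}
If in addition $u_{13}$ satisfies
\begin{equation}\label{eq:hyp2}
u_{13}-u_1\ge\phi_1(K_{13}-K_1),
\end{equation}
then
\begin{equation}\label{eq:other}
(\beta_1+\beta_2)\{(1-\rho')u_{13}+\rho'u_{23}\}-U\ \ge\ (\beta_1\phi_1+\beta_2\phi_2)(K_3-K_\emptyset).
\end{equation}
\end{lemma}

\begin{proof}
For $i\notin A$, log-concavity of $h_A$ shows that
\[
h_{A\cup\{i\}}(v)/h_A(v)=E\{h_A(v-x_i\xi_i)/h_A(v)\}
\]
is nondecreasing in $v$ if $x_i>0$, and nonincreasing if $x_i<0$. Therefore $h_{12}(v)/h_2(v)$ and $h_1(v)/h_2(v)$ are nonincreasing. If a ratio $f/\tilde f$ of positive densities is nonincreasing, then $f(t-x_3\xi_3)\ge\{f(t)/\tilde f(t)\}\tilde f(t-x_3\xi_3)$. Taking expectations in the two cases gives
\begin{equation}\label{eq:mlr}
h_{123}/h_{23}\ge h_{12}/h_2,\qquad h_{13}/h_{23}\ge h_1/h_2.
\end{equation}

To prove \eqref{eq:same}, set $w=(\beta_1+\beta_2)(1-\rho)$, $w'=(\beta_1+\beta_3)(1-\rho'')$ and $w''=(\beta_1+\beta_3)\rho''$. By \eqref{eq:shift},
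\[
K_2-K_\emptyset=h_2/\beta_2,\qquad K_{12}-K_1=h_{12}/\beta_2,\qquad K_2-K_{12}=h_{12}/\beta_1.
\]
Since $1-\rho=(K_2-K_\emptyset)/(K_2-K_1)$, this gives $w=\beta_1h_2/h_{12}$. The same calculation, with $S+x_2\xi_2$ in place of $S$ and $x_3$ in place of $x_2$, gives $w'=\beta_1h_{23}/h_{123}$. Thus $w\ge w'$ by \eqref{eq:mlr}. The left side of \eqref{eq:same} equals
\[
w(u_{12}-u_1)+(w-w')(u_2-u_{12})+w''(u_{23}-u_2).
\]
Apply \eqref{eq:hyp} to each term, and note that $w''(K_{23}-K_2)=w'(K_2-K_{12})$ by the definition of $\rho''$. We obtain the lower bound
\[
w\{\phi_1(K_{12}-K_1)+\phi_2(K_2-K_{12})\}=(\beta_1\phi_1+\beta_2\phi_2)\,h_2/\beta_2,
\]
which is the right side of \eqref{eq:same}.

To prove \eqref{eq:other}, note from \eqref{eq:shift} that
\[
\frac{\rho}{1-\rho}=\frac{\beta_2h_1}{\beta_1h_2},\qquad \frac{\rho'}{1-\rho'}=\frac{\beta_2h_{13}}{\beta_1h_{23}},
\]
so $\rho'\ge\rho$ by \eqref{eq:mlr}. The left side of \eqref{eq:other}, divided by $\beta_1+\beta_2$, equals
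\[
(1-\rho')(u_{13}-u_1)+\rho'(u_{23}-u_2)+(\rho'-\rho)\{(u_{12}-u_1)+(u_2-u_{12})\}.
\]
By \eqref{eq:hyp} and \eqref{eq:hyp2} this is at least $C_1\phi_1+C_2\phi_2$, where
\begin{align*}
C_1&=(1-\rho')(K_{13}-K_1)+(\rho'-\rho)(K_{12}-K_1),\\
C_2&=\rho'(K_{23}-K_2)+(\rho'-\rho)(K_2-K_{12}).
\end{align*}
The definitions of $\rho$ and $\rho'$ give $C_1+C_2=K_3-K_\emptyset$. By \eqref{eq:shift} we have $x_1(K_{12}-K_1)+x_2(K_2-K_{12})=0$, and $x_i(K_{i3}-K_i)=x_3(K_{i3}-K_3)$ for $i=1,2$. Hence
\[
x_1C_1+x_2C_2=x_3\{(1-\rho')K_{13}+\rho'K_{23}-K_3\}=0.
\]
It follows that $C_i=\beta_i(K_3-K_\emptyset)/(\beta_1+\beta_2)$ for $i=1,2$, which proves \eqref{eq:other}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Put $t=\eta^0$, and let $K(z)$ be the probability that $S_z>t$, where $z$ is a table or a table with one deletion. We shall prove that
\begin{equation}\label{eq:goal}
\pr\Big\{\max_jK(Y-e_j)\le\alpha\Big\}\le\alpha\qquad(0<\alpha<1).
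\end{equation}
The event here is $\{\eta^0\ge q^+_{1-\alpha}(Y)\}$, so \eqref{eq:goal} is the second inequality in \eqref{eq:main}. The first is \eqref{eq:goal} for the contrast $-\eta$, with $\alpha=\tau$.

We may assume that no $c_j$ is zero. Indeed, given the counts in the cells with $c_j=0$, the other counts are product-multinomial with probabilities renormalized within strata, and neither $\eta^0$ nor $K$ changes. Let $P=\{j:c_j>0\}$ and $Q=\{j:c_j<0\}$. Each remaining stratum meets both sets. For every table $z$, Proposition \ref{prop:delete} and the convention for empty cells give
\begin{equation}\label{eq:order}
K(z-e_l)<K(z)<K(z-e_m)\qquad(l\in P,\ m\in Q).
\end{equation}
The first term is $0$ if $z_l=0$, and the last is $1$ if $z_m=0$.

For $n=(n_1,\ldots,n_s)$, let $\mc T_n$ be the set of tables with stratum totals $n$. Let $\mc T_n^*$ consist of these tables and the tables obtained from them by one deletion from a nonempty cell. Any function $u:\mc T_n^*\to[0,\alpha]$ is extended to integer vectors $z$ having a negative entry by the rule
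\begin{equation}\label{eq:boundary}
u(z)=\alpha\ \text{ if $z_m<0$ for some $m\in Q$},\qquad u(z)=0\ \text{ otherwise}.
\end{equation}
Any function $\phi:\mc T_n\to[0,1]$ is extended to such vectors by zero. We call $u$ a \emph{certificate} for $\phi$ if
\begin{equation}\label{eq:cert}
\frac{u(y-e_j)-u(y)}{K(y-e_j)-K(y)}\ \ge\ \phi(y)\qquad\text{for all $y\in\mc T_n$ and all $j$}.
\end{equation}

\begin{lemma}\label{lem:step}
Let $n'$ be obtained from $n$ by adding one to $n_g$. If $\phi:\mc T_n\to[0,1]$ has a certificate, then so does
\[
\phi'(y)=\frac1{n_g+1}\sum_{i\in J_g}y_i\,\phi(y-e_i)\qquad(y\in\mc T_{n'}).
\]
\end{lemma}

\begin{proof}
Throughout, $l$ ranges over $P\cap J_g$ and $m$ over $Q\cap J_g$. Let $\gamma_{lm}=c_l|c_m|/\sum_{i\in P\cap J_g}c_i$. Because the coefficients sum to zero in $J_g$,
\begin{equation}\label{eq:gamma}
\sum_m\gamma_{lm}=c_l,\qquad\sum_l\gamma_{lm}=|c_m|.
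\end{equation}

\emph{Construction.} Let $u$ be a certificate for $\phi$. For $z\in\mc T_{n'}^*$, use \eqref{eq:order} to define $\rho_{lm}(z)\in(0,1)$ by
\[
K(z)=\{1-\rho_{lm}(z)\}K(z-e_l)+\rho_{lm}(z)K(z-e_m),
\]
and set
\begin{align*}
U_{lm}(z)&=\Big(\frac{z_l}{c_l}+\frac{z_m}{|c_m|}\Big)\big[\{1-\rho_{lm}(z)\}u(z-e_l)+\rho_{lm}(z)u(z-e_m)\big],\\
u'(z)&=\frac1{n_g+1}\bigg\{\sum_{l,m}\gamma_{lm}U_{lm}(z)+\Big(n_g+1-\sum_{i\in J_g}z_i\Big)u(z)\bigg\}.
\end{align*}
The vectors $z-e_l$ and $z-e_m$ lie in $\mc T_n^*$ or have a negative entry. The coefficient of $u(z)$ inside the braces is one if $z\in\mc T_n$, and otherwise it is zero and the term is omitted. So $u'$ is well defined. By \eqref{eq:gamma}, $u'(z)$ is a convex combination of values of $u$, and hence lies in $[0,\alpha]$.

\emph{Reduction to one pair of cells.} We must verify \eqref{eq:cert} for $u'$ and $\phi'$. It is enough to treat $j\in Q$. The other case follows on replacing $(c,t,K,u)$ by $(-c,-t,1-K,\alpha-u)$. This replacement preserves \eqref{eq:cert}, respects \eqref{eq:boundary} on vectors with a single negative entry, which are the only ones used so far, and turns $u'$ into $\alpha-u'$.

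Fix $y\in\mc T_{n'}$ and $j\in Q$, put $z=y-e_j$, and define
\[
W_{lm}=\begin{cases}
U_{lm}(z),&y_j\ge1,\ j\ne m,\\
U_{lm}(z)+u(z)/|c_m|,&y_j\ge1,\ j=m,\\
\alpha\,(y_l/c_l+y_m/|c_m|),&y_j=0.
\end{cases}
\]
By \eqref{eq:boundary} and \eqref{eq:gamma}, $\sum_{l,m}\gamma_{lm}W_{lm}=(n_g+1)u'(z)$. We claim that, for each $l$ and $m$,
\begin{equation}\label{eq:pair}
W_{lm}-U_{lm}(y)\ \ge\ \Big\{\frac{y_l}{c_l}\phi(y-e_l)+\frac{y_m}{|c_m|}\phi(y-e_m)\Big\}\{K(z)-K(y)\}.
\end{equation}
Multiplying \eqref{eq:pair} by $\gamma_{lm}/(n_g+1)$ and summing gives $u'(z)-u'(y)\ge\phi'(y)\{K(z)-K(y)\}$, as required.

\emph{Proof of the claim.} For $0<\epsilon<1$, we apply Lemma \ref{lem:local} with $S=S_y$ and
\[
\beta_1=\frac{\max(y_l,\epsilon)}{c_l},\qquad\beta_2=\frac{\max(y_m,\epsilon)}{|c_m|},\qquad\beta_3=\frac{\max\{(y-e_m)_j,\epsilon\}}{|c_j|}.
\]
The labels $1,2,3$ stand for deletions from cells $l,m,j$. Thus we take
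\begin{gather*}
\phi_1=\phi(y-e_l),\quad\phi_2=\phi(y-e_m),\quad u_1=u(y-e_l),\quad u_2=u(y-e_m),\\
u_{12}=u(y-e_l-e_m),\quad u_{23}=u(y-e_m-e_j),
\end{gather*}
and, when $j\ne m$, $u_{13}=u(y-e_l-e_j)$.

We check \eqref{eq:hyp}, and also \eqref{eq:hyp2} when $j\neq m$. Each of these inequalities concerns a further deletion from $v=y-e_l$ or $v=y-e_m$, and there are three possibilities.
\begin{itemize}
\item If $v$ is a table and the further deletion is from a nonempty cell, the inequality is \eqref{eq:cert} at $v$, by Proposition \ref{prop:delete}.
\item If $v$ is a table and the further deletion is from an empty cell, the inequality follows from \eqref{eq:cert} at $v$. This is because $\phi(v)\geq0$, and a finite exponential shift changes $K(v)$ by less than the infinite shift does.
\item If $v$ has a negative entry, then $\phi(v)=0$. By \eqref{eq:boundary}, a further deletion from $Q$ does not decrease $u$, and one from $P$ leaves it unchanged, so the inequality again holds.
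\end{itemize}

Now let $\epsilon\to0$. Then $\beta_1\to y_l/c_l$, $\beta_2\to y_m/|c_m|$, $K_1\to K(y-e_l)$ and $K_2\to K(y-e_m)$. Hence $\rho\to\rho_{lm}(y)$ and $U\to U_{lm}(y)$.

Suppose $j\ne m$, so that $K_3\to K(z)$. If $y_j\ge1$, then $K_{13}\to K(z-e_l)$ and $K_{23}\to K(z-e_m)$, so $\rho'\to\rho_{lm}(z)$. If $y_j=0$, then $u_{13}=u_{23}=\alpha$. In both cases \eqref{eq:other} converges to \eqref{eq:pair}.

Suppose $j=m$. If $y_j\ge1$, then $K_{12}\to K(z-e_l)$ and $K_{23}\to K(z-e_m)$, so $\rho''\to\rho_{lm}(z)$; also $\beta_3\to z_m/|c_m|$ and $\beta_2-\beta_3\to1/|c_m|$. If $y_j=0$, then $u_2=u_{12}=u_{23}=\alpha$. In both cases \eqref{eq:same} converges to \eqref{eq:pair}.
\end{proof}

We can now prove \eqref{eq:goal}. On the tables with totals $(N_1,\ldots,N_s)$, let $\phi(y)$ be the indicator that $\max_jK(y-e_j)\le\alpha$. Then $u=\min(K,\alpha)$ is a certificate. It agrees with \eqref{eq:boundary} after a deletion from an empty cell, and the ratio in \eqref{eq:cert} is always nonnegative. When $\phi(y)=1$ we also have $K(y)<\alpha$, by \eqref{eq:order}, so the ratio equals one.

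For an integer $M\ge\max_gN_g$, apply Lemma \ref{lem:step} repeatedly until every stratum has total $M$. The resulting function $\phi_M$ has a certificate $u_M$. By construction, $\phi_M(y)$ is the expectation of $\phi$ over tables formed by drawing $N_g$ observations without replacement from stratum $g$ of $y$, independently for each $g$.

Choose $l\in P$ and $m\in Q$ in the same stratum, and a table $y^{(0)}$ with totals $M$ such that $|y_j^{(0)}-M\pi_j^0|\le1$ for all $j$. Let $R=\lfloor M^{2/3}\rfloor$ and $y^{(r)}=y^{(0)}+r(e_l-e_m)$ for integers $|r|\le R$. These are tables when $M$ is large. Two applications of \eqref{eq:cert} give
\[
u_M(y^{(r)}-e_m)-u_M(y^{(r)}-e_l)\ge\phi_M(y^{(r)})\{K(y^{(r)}-e_m)-K(y^{(r)}-e_l)\},
\]
and the last factor is positive. Since $y^{(r)}-e_m=y^{(r+1)}-e_l$ and $0\le u_M\le\alpha$, summing over $r$ yields
\begin{equation}\label{eq:tele}
\alpha\ \ge\ \Big\{\min_{|r|\le R}\phi_M(y^{(r)})\Big\}\big\{K(y^{(R)}-e_m)-K(y^{(-R)}-e_l)\big\}.
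\end{equation}

Let $M\to\infty$. We have $y^{(r)}/M\to\pi^0$ uniformly in $r$, so the hypergeometric probabilities converge uniformly to multinomial ones. The first factor in \eqref{eq:tele} therefore tends to $E\{\phi(Y)\}$. For the second, use \eqref{eq:musigma} with $\psi(x)=\log x+O(1/x)$ and $\psi'(x)=O(1/x)$. The posterior means at $y^{(R)}-e_m$ and $y^{(-R)}-e_l$ are respectively
\[
\eta^0\pm\{c_l/\pi^0_l+|c_m|/\pi^0_m+o(1)\}M^{-1/3},
\]
and the variances are $O(1/M)$. By Chebyshev's inequality, the second factor tends to one. Thus $E\{\phi(Y)\}\le\alpha$, which is \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}

We use two published bounds. First, a log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$ \citep[Lemma 5.5]{lv}. Second, let $Z_1,\ldots,Z_n$ be independent and centered, with total variance $\sigma^2$. Then the distribution function of $\sum_iZ_i/\sigma$ differs from $\Phi$ by at most $0.56\sum_iE|Z_i|^3/\sigma^3$ \citep{shevtsova}.

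\begin{lemma}\label{lem:be}
Let $F_z(v)$ be the probability that $S_z\le v$. For every table $y$, every $j$ with $c_j\neq0$, and every real $v$,
\[
|F_{y-e_j}(v)-F_y(v)|\le\Delta(y),\qquad
\big|F_y(v)-\Phi[\{v-\mu(y)\}/\sigma(y)]\big|\le1.4\,\Delta(y).
\]
\end{lemma}

\begin{proof}
We may assume $\Delta(y)<\infty$. By Proposition \ref{prop:delete} and \eqref{eq:shift}, the first difference is $|c_j|/y_j$ times the density of $S_{y-e_j}$ at $v$. That density is an average of translates of the density of $S_y$, so it is at most $1/\sigma(y)$.

Iterating Proposition \ref{prop:delete} $R$ times in every cell shows that $S_y-\mu(y)$ is distributed as
\[
\sum_j\sum_{r=1}^R\frac{c_j}{y_j+r}(1-\xi_{jr})
\]
plus an independent centered remainder, where the $\xi_{jr}$ are independent standard exponentials. The remainder has variance $\sum_jc_j^2\psi'(y_j+R+1)$, which tends to zero as $R\to\infty$. Each coefficient in the sum is at most $\Delta(y)\sigma(y)$ in absolute value, and $E|1-\xi_{jr}|^3=12/e-2$. Apply the Berry--Esseen bound above and let $R\to\infty$. The second inequality follows because $0.56(12/e-2)<1.4$.
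\end{proof}

Let $H=\Phi[\{\eta^0-\mu(Y)\}/\sigma(Y)]$. By Lemma \ref{lem:be},
\begin{equation}\label{eq:H}
|1-K(Y-e_j)-H|\le2.4\,\Delta(Y)\qquad\text{for all }j.
\end{equation}
If $\eta^0$ lies above the interval in part (i), then $H>1-\alpha/2+2.4\Delta(Y)$, so $\max_jK(Y-e_j)\le\alpha/2$. By \eqref{eq:goal} this has probability at most $\alpha/2$. The other side is symmetric, which proves (i).

For (ii), fix $\epsilon>0$. On the event $\{\Delta(Y)\le\epsilon\}$, \eqref{eq:H} shows that $H>\tau$ implies $\max_jK(Y-e_j)\le1-\tau+2.4\epsilon$, and that $H\le\tau$ implies $\max_j\{1-K(Y-e_j)\}\le\tau+2.4\epsilon$. Applying \eqref{eq:goal} to $\eta$ and to $-\eta$ gives
\begin{equation}\label{eq:kyfan}
|\pr(H\le\tau)-\tau|\le2.4\,\epsilon+\pr\{\Delta(Y)>\epsilon\}.
\end{equation}
The left side is that of \eqref{eq:cover}. Since \eqref{eq:H} also holds with $F_Y(\eta^0)$ in place of $H$, the same argument covers the exact quantile.

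Both bounds in \eqref{eq:cover} exceed one if $\lambda_*<1$, so assume $\lambda_*\ge1$, which implies $\delta\le1$. The weights $v_j=c_j^2/(\lambda_j\sigma_0^2)$ sum to one and satisfy $v_j/\lambda_j\le\delta^2$. From $\psi'(x)\ge1/x$ and Jensen's inequality,
\[
\frac{\sigma^2(Y)}{\sigma_0^2}\ge\sum_j\frac{v_j\lambda_j}{Y_j+1}\ge\frac1Z,\qquad Z=\sum_j\frac{v_j(Y_j+1)}{\lambda_j}.
\]
We have $E(Z)\le2$. The counts have variances at most $\lambda_j$ and nonpositive covariances, so $\var(Z)\le\sum_jv_j^2/\lambda_j\le\delta^2$. Hence
\begin{equation}\label{eq:sigma}
\pr\{\sigma(Y)<\sigma_0/2\}\le\pr(Z>4)\le\delta^2/4.
\end{equation}

The Chernoff bound gives $\pr(Y_j<\lambda_j/2)\le e^{-\lambda_j/8}$. If $\sigma(Y)\ge\sigma_0/2$ and $Y_j\ge\lambda_j/2$ for all $j$, then $\Delta(Y)\le4\delta$. Taking $\epsilon=4\delta$ in \eqref{eq:kyfan} gives the bound $9.6\,\delta+\delta^2/4+\sum_je^{-\lambda_j/8}$, which implies the second bound in \eqref{eq:cover}.

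For the first bound, take $\epsilon=4\lambda_*^{-1/2}$. The probability that some $Y_j$ is zero is at most $\sum_je^{-\lambda_j}$. Suppose that none is zero, that $\sigma(Y)\ge\sigma_0/2$, and that $\Delta(Y)>\epsilon$. Then $|c_j|/Y_j>2\sigma_0\lambda_*^{-1/2}$ for some $j$. Since $\delta\le\lambda_*^{-1/2}$, this forces $Y_j<\lambda_j/2$. Since $Y_j\ge1$, it also forces the deterministic condition $v_j\lambda_j\lambda_*/4>1$. The probability that such a $j$ exists is therefore at most
\[
\frac14\sum_jv_j\lambda_j\lambda_*e^{-\lambda_j/8}\le\frac1{4\lambda_*^{1/2}}\sup_{x>0}x^{5/2}e^{-x/8}<\frac{37}{\lambda_*^{1/2}}.
\]
Combining this with \eqref{eq:kyfan} and \eqref{eq:sigma} completes the proof, because $9.6+0.25+37<50$. \qed

\subsection{Proof of Corollaries \ref{cor:convex} and \ref{cor:sub}}

For Corollary \ref{cor:convex}, the separating hyperplane theorem gives a nonzero linear function $\eta$ of $\theta$ such that $B\subseteq\{\eta\le\eta^0\}$. This function is a contrast, and it does not depend on the data. On the event in the corollary, $K(Y-e_j)\le\alpha$ for all $j$, so \eqref{eq:goal} applies.

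For Corollary \ref{cor:sub}, the posterior mean of $\pi$ has positive entries, so $\hat V$ is positive definite. Write $\tilde c=(c_1,\ldots,c_d)^{\T}$. Then $X^{\T}\tilde c=b$, so $c\neq0$ and $\eta=\tilde c^{\T}\theta=b^{\T}\theta^*$ on the model. The coverage statement is Theorem \ref{thm:main}, applied conditionally on the first part of the sample.

As $N\to\infty$, $\hat V\to V(\pi^0)$ in probability. Since $V(\pi)^{-1}=\textnormal{diag}(1/\pi_1,\ldots,1/\pi_d)+11^{\T}/\pi_0$, we have $\sum_jc_j^2/\pi^0_j=\tilde c^{\T}V(\pi^0)^{-1}\tilde c$. Thus, for the table formed by the second part of the sample,
\[
N\sigma^2\to b^{\T}\{X^{\T}V(\pi^0)X\}^{-1}b>0,\qquad\Delta\to0
\]
in probability. By Lemma \ref{lem:be}, $(q^\pm_\tau-\mu)/\sigma\to\Phi^{-1}(\tau)$ in probability for each $\tau$, which gives the limiting length. \qed

\subsection{Proof of Theorem \ref{thm:prior}}

For (i), take $\eta=\log(\pi_i/\pi_j)$ with $i\ne j$, and fix $v\in(0,1)$. Hold $\pi_i^0/(\pi_i^0+\pi_j^0)=v$ and let $\pi_i^0+\pi_j^0\to1$. In the limit, $Y_i$ is binomial with parameters $N$ and $v$, and $Y_j=N-Y_i$. For this contrast and prior, $K(y)$ is the probability that a $\textnormal{Beta}(y_i+a_i,y_j+a_j)$ variable exceeds $v$. It increases with $y_i$ and decreases with $y_j$.

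Let $\alpha$ be the value of $K$ at $(y_i,y_j)=(0,N-1)$, and consider tables with $y_i+y_j=N$. If $y_i=0$, both deletions give $K\le\alpha$. If $y_i\ge1$, both give $K\ge\alpha$. The two inequalities \eqref{eq:main}, with $\tau=1-\alpha$, therefore imply
\[
(1-v)^N\le\alpha,\qquad1-(1-v)^N\le1-\alpha.
\]
So $\alpha=(1-v)^N$ for every $v$. This says that $\textnormal{Beta}(a_i,N-1+a_j)$ is the distribution $\textnormal{Beta}(1,N)$, and hence $a_i=a_j=1$.

For (ii), write $\mu_a$ and $\sigma_a$ for \eqref{eq:musigma} evaluated at $Y$ under the prior with parameter $a$. Since $\lambda_*/\log k\to\infty$, Chernoff bounds give $\max_j|Y_j/\lambda_j-1|\to0$ in probability. Using the mean value theorem and $x\psi'(x)\to1$ as $x\to\infty$, we find
\[
\mu_a-\mu_1=(a-1)\Big\{\frac38+o_p(1)\Big\}\frac{k^2}N,\qquad\sigma_a^2=\Big\{\frac98+o_p(1)\Big\}\frac{k^2}N,
\]
and the second relation also holds for $a=1$. By Theorem \ref{thm:gauss}, $(\mu_1-\eta^0)/\sigma_1$ is asymptotically standard normal. As $k^2/N\to\infty$, it follows that $|\mu_a-\eta^0|/\sigma_a\to\infty$ in probability.

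By Chebyshev's inequality, the endpoints of either credible interval lie within a fixed multiple of $\sigma_a$ of $\mu_a$, so its coverage tends to zero. Deleting a bounded number of observations changes $\mu_a$ by $O_p(k/N)=o_p(\sigma_a)$ and multiplies $\sigma_a$ by $1+o_p(1)$, uniformly over the choice of deletions. The same conclusion therefore holds for the enlarged interval. \qed

\end{document}
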